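# Threshold Optimality Implies Unimodality: Global Convergence of Structured Policy Search in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement Learning (RL) algorithms that search only over threshold policies are cheap, but they can stop at a spurious local maximum. The absence of such maxima is usually assumed or checked model by model. We show that it follows from the structural result itself. Suppose that the optimal policies of a finite Markov Decision Process (MDP) remain of threshold type when constant prices are attached to the actions. Then, under regularity conditions, the average reward is a concave function of the threshold vector after a change of coordinates. The transition law is otherwise arbitrary, and the policy class need not be closed under policy improvement. Consequently, every local maximum is global, even under constraints on action frequencies, and threshold optimality implies Whittle indexability. For two actions, we give an online algorithm that converges almost surely to the optimum and stores only a few numbers per threshold. We also prove local-to-global theorems for monotone MDPs and queueing networks in any dimension.

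**Index Terms.** Markov Decision Process, Threshold Policies, Policy Gradient, Stochastic Approximation, Whittle Index.

## I. Introduction

Optimal policies in queueing, maintenance and communication models often have a threshold structure [2]–[5]. A learning algorithm can then tune a few thresholds instead of one action per state. Gradient methods of this kind appear in [1], [6], [7]. However, the average reward is not concave in the thresholds, so these methods may fail to find the optimal policy even though their search space contains it.

Roy, Borkar, Karandikar and Chaporkar [1] propose the two-timescale algorithm SALMUT for learning several thresholds. Their convergence argument needs the average reward to be unimodal in the threshold vector. They address unimodality for one queue, one integer coordinate at a time, and note that only a local maximum is guaranteed without it. This leaves a general question: *does a theorem that thresholds are optimal say anything about whether local search can find them?*

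The closest general theory is due to Bhandari and Russo [8]. They show that containing an optimal policy is not enough. In infinite-horizon problems, they exclude suboptimal stationary points by requiring closure under policy improvement and a benign one-period problem. Closure already fails for the queue of [1], as Section VI shows. It can be avoided in finite-horizon problems with separate parameters for each period [8]–[10], but a stationary threshold affects all periods at once. In [11], closure is replaced by an assumed gradient dominance condition.

A similar gap exists for restless bandits. There, one usually proves threshold optimality for each activation price and then proves indexability by a second argument; see [12]. For one threshold, Niño-Mora [13] obtains indexability and a concave resource–reward frontier from partial conservation laws, which must be verified for each model.

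We show that no second argument is needed for finite MDPs. Structural theorems are normally insensitive to a constant price on each action, and there are exactly as many such prices as thresholds. We prove that, as the prices vary, the optimal policy must pass through *every* threshold policy. This yields the following results.

- The average reward is concave in the coordinates given by the action frequencies (Theorem 1).
- With two actions, every critical point is optimal (Theorem 2), and an online algorithm converges globally (Theorem 3).
- By a different argument, optimality along the switching surface implies global optimality in two classical multi-dimensional families (Theorems 4 and 5).

The proof of Theorem 1 uses pivoting, an idea from parametric linear programming [14]. The theorem differs from the usual convexity of MDPs in occupation measures [2], because the occupation measures of threshold policies generally form a nonconvex set.

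## II. System Model & Problem Formulation

Consider an MDP with finite state space $\mathcal Y$, transition law $p(y'|y,a)$ and reward $r(y,a)$. As in [1], a *decision state* is a pair $(s,i)$ with level $s\in\{0,\dots,W-1\}$ and event $i\in\{1,\dots,N\}$. It has actions $0,\dots,K$. Any other state has a single action. Policies are stationary and may randomize. We assume throughout that each policy has one recurrent class.

Let $\nu^\pi$, $\sigma(\pi)$ and $V^\pi$ be the stationary distribution, average reward and relative value function of $\pi$, and let $\sigma^*=\max_\pi\sigma(\pi)$. Define
$$Q^\pi(y,a)=r(y,a)-\sigma(\pi)+\sum_{y'}p(y'|y,a)V^\pi(y'),\qquad G^\pi(y,a)=Q^\pi(y,a)-V^\pi(y).$$
Then $\sum_a\pi(a|y)G^\pi(y,a)=0$. Averaging under another policy $\pi'$ gives
$$\sigma(\pi')-\sigma(\pi)=\sum_{y,a}\nu^{\pi'}(y)\,\pi'(a|y)\,G^\pi(y,a).\tag{1}$$
We call $\pi$ *greedy* if $G^\pi\le0$, that is, if $V^\pi$ solves the dynamic programming equation. Greedy policies exist [2], and they are optimal by (1).

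A set of state–action pairs at decision states is *ordered* if $a\ge a'$ whenever it contains $((s,i),a)$ and $((s',i),a')$ with $s<s'$. A *threshold policy* is a policy with ordered support. Equivalently,
$$\pi(a\ge k\,|\,s,i)=[\tau_k(i)-s]_0^1,\qquad W\ge\tau_1(i)\ge\dots\ge\tau_K(i)\ge0,$$
where $[\cdot]_0^1$ clips to $[0,1]$. We identify the policy with the vector $\tau$. These vectors form a polytope $\mathcal T\subset\mathbb R^d$, where $d=NK$.

A pair $(y,a)$ is *adjacent* to $\tau$ if the support of $\tau$ together with $(y,a)$ is ordered. A state with at least two adjacent pairs is a *boundary state* of $\tau$. For $K=1$, the boundary states are the $(s,i)$ with $s\le\tau(i)\le s+1$.

The *action frequencies* $x(\pi)\in\mathbb R^d$ are
$$x_{i,k}(\pi)=\sum_s\nu^\pi(s,i)\,\pi(a\ge k\,|\,s,i).$$
By the linear programming formulation of MDPs [2], the set $\mathcal X$ of frequency vectors of all policies is a polytope, and
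$$F(\xi)=\max\{\sigma(\pi):x(\pi)=\xi\}$$
is concave on $\mathcal X$.

**Assumption 1.** The boundary states of each $\tau\in\mathcal T$ are recurrent under $\tau$, and $x$ maps the interior of $\mathcal T$ into the interior of $\mathcal X$.

*Remark 1.* Assumption 1 holds if every policy is irreducible and the fraction of time spent in decision states with event $i$ does not depend on the policy. In that case $\mathcal X$ is a product of simplices, and an interior $\tau$ uses every action for every event. A problem with discount factor $\gamma$ fits our model after replacing $p$ by $\gamma p+(1-\gamma)\nu_0$, where $\nu_0$ has full support. Irreducibility is then automatic.

For a *price* $c\in\mathbb R^d$, let $r_c((s,i),a)=r((s,i),a)+\sum_{k\le a}c_{i,k}$. The corresponding average reward is $\sigma_c=\sigma+c\cdot x$. We call $r$ *threshold-inducing* if, for every $c$, all greedy policies for $r_c$ are threshold policies.

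**Assumption 2.** The reward $r$ is threshold-inducing, or is a limit of threshold-inducing rewards.

Structural proofs based on strict concavity or strict submodularity give threshold-inducing rewards whenever their hypotheses are unaffected by prices. Taking limits accommodates the weak versions of these conditions.

## III. Exploitation of Structural Properties in Policy Search

Assumption 2 concerns only optimal policies. Our main result turns it into a statement about all threshold policies.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

1. *The map $x$ is a homeomorphism from $\mathcal T$ onto $\mathcal X$, and*
$$\sigma(\tau)=F(x(\tau))\quad\text{for all }\tau\in\mathcal T.$$
2. *Every local maximum of $\sigma$ on $\mathcal T$ is optimal among all policies. More generally, for any convex set $\mathcal C$, every local maximum on $\{\tau:x(\tau)\in\mathcal C\}$ is optimal among all policies with frequencies in $\mathcal C$.*
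3. *If $r$ is threshold-inducing, every threshold policy is greedy for some price.*

*Proof.* See Appendix A. ∎

For the rest of this section, let $K=1$, as in [1]. Put
$$A^\tau(y)=Q^\tau(y,1)-Q^\tau(y,0),\qquad J_i=\{s\in\{0,\dots,W-1\}:s\le\tau(i)\le s+1\}.$$
By (1), the one-sided derivatives of $\sigma$ in $\tau(i)$ are $\nu^\tau(s,i)A^\tau(s,i)$ for $s\in J_i$.

A gradient method might also stall at a saddle or a kink. We call $\tau$ *critical* if there are probability vectors $w_i$ on $J_i$ such that, for every $i$,
$$\sum_{s\in J_i}w_i(s)A^\tau(s,i)\ \begin{cases}\le0,&\tau(i)=0,\\=0,&0<\tau(i)<W,\\ \ge0,&\tau(i)=W.\end{cases}\tag{2}$$

**Theorem 2.** *Under Assumptions 1 and 2, every critical threshold vector is greedy, and hence optimal.*

Two consequences follow. The first concerns the sigmoid policies used in [1], where the width $\eta$ equals one.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\psi(z)=1/(1+e^{-z})$. For $\theta\in[0,W]^N$, set $\pi_\theta(1|s,i)=\psi((\theta_i-s-\frac12)/\eta)$. Given $\varepsilon>0$, for all sufficiently small $\eta$, every first-order stationary point of $\theta\mapsto\sigma(\pi_\theta)$ on this box is $\varepsilon$-optimal.*

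**Corollary 2 (Whittle indexability).** *Let $N=K=1$, let Assumption 1 hold, and let $r$ be threshold-inducing. Then the numbers*
$$c_s=\frac{\sigma(s)-\sigma(s+1)}{x(s+1)-x(s)},\qquad s=0,\dots,W-1,$$
*are well defined and strictly increasing. At level $s$, every greedy policy for $r_c$ takes action $1$ if $c>c_s$, and action $0$ if $c<c_s$.*

Theorem 2 and both corollaries are proved in Appendix B.

We now turn to learning. Suppose that $p$ and $r$ are unknown, $|r|\le r_{\max}$, and a known state $y^*$ is recurrent under every policy. Visits to $y^*$ divide a single trajectory into cycles. We estimate gradients over these cycles, following Marbach and Tsitsiklis [6].

To handle the kinks without smoothing bias, we insert a unit interval at each interior integer threshold. For $u\in\mathcal U=[0,2W-1]^N$, let
$$\pi_u(1|s,i)=[u_i-2s]_0^1,\qquad w_u(s,i)=\big(1-\operatorname{dist}(u_i,[2s,2s+1])\big)^+.$$
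Then $\pi_u$ is a threshold policy and $w_u(\cdot,i)$ is a probability vector on $J_i$. On an inserted interval the policy stays fixed, while the weight moves from one boundary state to the next.

**Algorithm 1 (two-timescale threshold learning).** Start with any $u_1\in\mathcal U$ and $\rho_1=0$. Let $\alpha_n=n^{-0.6}$, $b_n=n^{-1}$ and $\epsilon_n=n^{-0.1}$. In cycle $n$:

1. In decision state $y$, take action $1$ with probability $q_n(y)=(1-\epsilon_n)\pi_{u_n}(1|y)+\epsilon_n/2$.
2. From the states $y_t$, actions $a_t$ and rewards $r_t$ of the cycle, compute
$$Z_n(i)=\sum_t w_{u_n}(y_t)\,\frac{a_t-q_n(y_t)}{q_n(y_t)(1-q_n(y_t))}\sum_{t'\ge t}(r_{t'}-\rho_n).$$
The outer sum is over decisions with event $i$. The inner sum runs to the end of the cycle.
3. Set $\rho_{n+1}=\rho_n+\alpha_n\sum_t(r_t-\rho_n)$, summing over the whole cycle, and clip to $[-r_{\max},r_{\max}]$.
4. Set $u_{n+1}=u_n+b_nZ_n$ and clip to $\mathcal U$.

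**Theorem 3.** *Under Assumptions 1 and 2, $\sigma(\pi_{u_n})\to\sigma^*$ almost surely (a.s.).*

*Proof.* See Appendix C. ∎

## IV. Complexity Analysis

Each inner sum in $Z_n(i)$ is the cycle total minus a running partial sum. Two accumulators per event therefore suffice. At the end of a cycle, only the events that occurred in it need updating. Table I compares the resulting costs.

**Table I.** Costs and guarantees for two actions.

| Algorithm | Work per step | Stored numbers | Global convergence |
|---|---|---|---|
| Tabular Q-learning | $O(1)$ | $O(\lvert\mathcal Y\rvert)$ | With full exploration |
| SALMUT [1] | $O(1)$ for fixed $N$ | $O(W+N)$ | If the reward is unimodal |
| Algorithm 1 | $O(1)$, amortized | $O(N)$ | Under Assumptions 1 and 2 |

## V. Multi-Dimensional State Spaces

In several dimensions, thresholds become switching surfaces, and there are too few constant prices to generate them all. For two classical families, we show instead that any violation of the structural inequalities contracts.

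### A. Monotone MDPs

Let $\mathcal Y$ be partially ordered, with least element $\bot$ and greatest element $\top$. A grid of any dimension is an example. Every state has actions $0,\dots,K$.

Say that $g(y,a)$ has *property (M)* if both $g(y,a)$ and $g(y,a)-g(y,a-1)$ are nondecreasing in $y$. We impose the classical conditions for a nondecreasing optimal policy [2], [3]: the reward $r$ has property (M), and so does $p(U|y,a)$ for each upward closed set $U$. We also assume
$$\beta:=\max_{U,a}\big[p(U|\top,a)-p(U|\bot,a)\big]<1.$$
For a discounted problem, $\beta\le\gamma$.

Let $\pi$ be deterministic and nondecreasing. Call $(y,a)$ *admissible* if changing $\pi(y)$ to $a$ leaves the policy nondecreasing. Let $\delta(\pi)\ge0$ be the largest value of $G^\pi$ over admissible pairs.

**Theorem 4.** *Every such policy satisfies*
$$\sigma^*-\sigma(\pi)\le\max_{y,a}G^\pi(y,a)\le\frac{K\,\delta(\pi)}{1-\beta}.$$

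*Proof.* See Appendix D. ∎

The constant does not depend on the size or dimension of $\mathcal Y$, or on how often the switching surface is visited. If all stationary probabilities under all policies are at least $\nu_{\min}>0$, then (1) shows that the best admissible change multiplies the optimality gap by at most $1-\nu_{\min}(1-\beta)/K$. Local search within the monotone class thus converges geometrically.

### B. Queueing Networks

We use the event-count description of the networks studied in [5], [15]. Let $n\ge2$, and let $\mathcal L\subset\mathbb Z^n$ be closed under coordinatewise minimum $\wedge$, maximum $\vee$, and translation by $\pm\mathbf 1$. Points differing by a multiple of $\mathbf 1$ represent the same state, and there are finitely many states. The holding cost $h$ is submodular and invariant under this translation. For example, $y_j$ may count completions at station $j$ of a cyclic network with convex costs on the queue lengths.

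In each period, event $j$ is offered with probability $p_j$. If $y+e_j\in\mathcal L$, the controller may accept it, earn $R_j$, and move there. Otherwise the state is unchanged. Rewards are discounted by $\gamma<1$.

A policy is given by translation-invariant acceptance sets $S_j$. It is *monotone* if each map $f_j(y)=y+e_j1_{\{y\in S_j\}}$ preserves order. With $V$ its discounted value function, put $A_j(y)=R_j+\gamma(V(y+e_j)-V(y))$.

**Theorem 5.** *A monotone policy is optimal if, for every $j$:*

- *(a) $A_j(y)\ge0$ whenever $y\in S_j$ and $y+e_j\notin S_j$;*
- *(b) $A_j(y)\le0$ whenever $y\in\mathcal L\setminus S_j$, $y+e_j\in\mathcal L$, and $y-e_j\notin\mathcal L\setminus S_j$.*

*Proof.* See Appendix E. ∎

Thus only the last acceptance and the first refusal on each line need checking. This is a verification theorem: an improving change at such a state need not preserve monotonicity.

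## VI. Illustrative Examples

Consider the admission control queue of [1], with capacity $W$. Class $i$ arrives at rate $\lambda_i>0$ and pays $R_i$ if admitted. The service rate $\mu_s$ is nondecreasing and concave, with $\mu_0=0<\mu_1$. The holding cost $h$ is nondecreasing and convex.

Normalize so that $\sum_i\lambda_i+\mu_W=1$. Each step brings a class-$i$ arrival with probability $\lambda_i$. Otherwise it brings a potential departure, which succeeds with probability $\mu_s/\mu_W$. Decision states are arrivals that find $s<W$ customers, and action $1$ admits.

**Proposition 1.** *This queue satisfies Assumptions 1 and 2. If $R_1\ge\dots\ge R_N$, every local maximum on the ordered set $\tau(1)\ge\dots\ge\tau(N)$ is also globally optimal.*

*Proof.* See Appendix F. ∎

**Example 1 (closure under improvement fails).** Take one server of rate $\frac12$, $W=4$, $\lambda=(\frac1{10},\frac25)$, $R=(30,5)$ and $h(s)=s^2$. Admitting whenever possible gives $\sigma=-2$. Under this policy, an extra customer at levels $0,1,2,3$ lowers the relative value by $14,26,32,28$. Policy improvement therefore admits class 1 at levels $0,1,3$ and blocks it at level $2$. This is not a threshold policy.

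**Example 2 (one price is not enough).** Take one class, one server, $W=2$, $\lambda=\mu=\frac12$, $R=8$ and the nonconvex cost $h=(0,5,0)$. The unique optimal policy is the threshold $\tau=2$, with $\sigma=1$. However, $\sigma(\tau)=-\tau/(1+\tau)$ on $[0,1]$, so $\tau=0$ is a strict local maximum.

**Example 3 (some optimal threshold policy at each price is not enough).** Take $N=K=1$, $W=3$ and $r(s,a)=a$. From levels $0$ and $1$, the next level is uniform on $\{0,1\}$, except that action $1$ at level $1$ leads to level $2$. Level $2$ moves to $0$ with probability $\frac16$ and otherwise stays. Assumption 1 holds, and a constant action is optimal at every price. Yet for $t\in[0,1]$,
$$\sigma(t)=\frac t2,\qquad \sigma(1+t)=\frac{1+2t}{2+7t}.$$
Thus $\tau=1$ is a strict local maximum with value $\frac12<\sigma^*=1$.

**Example 4 (Theorem 4 needs totally ordered actions).** Let states and actions be subsets of the three vertices and three edges of a triangle, ordered by inclusion. The action is the next state. Its reward is its number of vertices minus its number of edges, and the discount factor is $\gamma>\frac12$. Neither rewards nor transitions depend on the current state, so the monotonicity conditions hold.

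Let $\pi(y)$ consist of the edges with both endpoints in $y$ and the endpoints of edges in $y$. This monotone policy fixes the empty and full sets. It alternates between an edge and its two endpoints, and between the complement of a vertex and the complement of its two edges. Actions in these two-cycles have values
$$\phi_-=\frac{2\gamma-1}{1-\gamma^2}>0,\qquad \phi_+=\frac{2-\gamma}{1-\gamma^2}>1.$$
An admissible change can delete an element only at a minimal state whose image contains it. It can add one only at a maximal state whose image omits it. These are exactly the states of the two-cycles above. Each such change replaces $\phi_-$ by $0$, or $\phi_+$ by $0$ or $1$. So $\pi$ is a strict local optimum, although always choosing the three vertices is better.

## VII. Conclusions & Future Directions

Threshold optimality that persists under action prices forces the average reward to be unimodal. Existing structural theorems can therefore also serve as guarantees for policy search and as proofs of indexability. Theorem 3 is asymptotic and covers two actions. Finite-time bounds under Assumption 2 alone remain open. So does the design of a convergent local search that stays monotone in the networks of Theorem 5.

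## Appendix A: Proof of Theorem 1

Write $G_c^\pi$ for $G^\pi$ under reward $r_c$. It is affine in $c$.

**Lemma 1.** *All greedy policies for $r_c$ have the same function $G_c^\pi$. Let $\Gamma_c$ be its zero set at decision states. A policy is greedy if and only if its support lies in $\Gamma_c$. An optimal policy uses only pairs of $\Gamma_c$ at its recurrent decision states.*

*Proof.* For greedy $\pi,\pi'$, the difference $\Delta=V^\pi-V^{\pi'}$ satisfies $\Delta\le P^\pi\Delta$ and $\Delta\ge P^{\pi'}\Delta$. So its set of maximizers is closed under $\pi$, and its set of minimizers is closed under $\pi'$. If these sets were disjoint, combining the policies would give two recurrent classes. Hence $\Delta$ is constant.

This common value function solves the Poisson equation of a policy exactly when the policy is supported on $\Gamma_c$. The last claim follows from (1). ∎

Let $\mathcal P(\tau)=\{c:G_c^\tau\le0\}$, a polyhedron. If it contains a ray with direction $e$, then $\tau$ maximizes $e\cdot x$ over all policies. Assumption 1 therefore gives
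$$\mathcal P(\tau)\text{ contains no line, and is bounded when }\tau\text{ is interior.}\tag{3}$$
Until the last paragraph of this appendix, $r$ is threshold-inducing. By Lemma 1, every $\Gamma_c$ is then ordered.

**Lemma 2.** *If $\mathcal P(\tau)\ne\emptyset$, then*
$$\mathcal P(\tau)=\{c:G_c^\tau(y,a)\le0\text{ for all }(y,a)\text{ adjacent to }\tau\}.$$

*Proof.* Join a point of $\mathcal P(\tau)$ to a point of the right-hand set by a segment. The adjacent inequalities hold along the whole segment. The part of the segment in $\mathcal P(\tau)$ is closed and nonempty.

At any point $c$ of this part, $\Gamma_c$ is ordered and contains the support of $\tau$. Hence all nonadjacent inequalities are strict. The part is therefore also relatively open, so it is the whole segment. ∎

For a fixed event, distinct pairs of an ordered set have distinct values of $s-a$. There are thus at most $W+K$ of them. Equality holds exactly for lattice paths from $(s,a)=(0,K)$ to $(W-1,0)$ with steps $s\to s+1$ and $a\to a-1$. A *staircase* consists of one such path for each event. Every ordered set lies in a staircase.

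A *flip* exchanges two consecutive steps of different types. Between $(s,a)$ and $(s+1,a-1)$, it replaces one of $(s,a-1)$ and $(s+1,a)$ by the other. Any two staircases are connected by flips.

**Lemma 3.** *Every staircase equals $\Gamma_c$ for some $c$.*

*Proof.* Take a deterministic greedy policy $\tau$ for $r$. By (3), the nonempty polyhedron $\mathcal P(\tau)$ has a vertex $c$. The $NW$ constraints belonging to the support of $\tau$ vanish identically, so at least $d$ other constraints are tight at $c$. Thus $|\Gamma_c|\ge N(W+K)$, and $\Gamma_c$ is a staircase.

It remains to show that the property survives a flip. Let $\Gamma_c$ be a staircase, and let a flip replace its pair $z$ by $z'$. Choose a policy $\tau$ with support exactly $\Gamma_c\setminus\{z\}$. For each event, this set still meets every level and every action. Hence $\tau$ exists and is interior, and $c\in\mathcal P(\tau)$. Its only adjacent pairs outside its support are $z$ and $z'$.

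Consider the equations requiring $G^\tau$ to vanish on the support. There are $N(W+K)-1$ of them. One per decision state is redundant, since $G^\tau$ has mean zero under $\tau$. At most $d-1$ are independent, so their solution set contains a line through $c$.

By Lemma 2, the intersection of this line with $\mathcal P(\tau)$ is defined by the two inequalities at $z$ and $z'$. It is nonempty and, by (3), bounded. One inequality must therefore bound it at each end. At the endpoint $c'$ supplied by $z'$, the set $\Gamma_{c'}$ contains the flipped staircase. Since staircases are maximal ordered sets, the two are equal. ∎

Lemmas 1 and 3 prove part 3. If $c\in\mathcal P(\tau)$, then $\sigma(\tau)+c\cdot x(\tau)\ge\sigma(\pi)+c\cdot x(\pi)$ for all $\pi$. Hence $\sigma(\tau)=F(x(\tau))$.

*Every maximizer of $\sigma_c$ on $\mathcal T$ is greedy for $r_c$.* Otherwise, Lemma 2 gives an adjacent pair with $G_c^\tau(y,a)>0$. At $y$, play $a$ with probability $\frac12$ and otherwise follow $\tau$. The result is a threshold policy with $y$ as a boundary state. By Assumption 1 and (1), it is strictly better, a contradiction.

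*Surjectivity.* Let $\pi$ attain $F(\xi)$. By linear programming duality, $\pi$ maximizes $\sigma_c$ for some $c$. By Lemma 1, it uses only $\Gamma_c$ on its recurrent class. Changing its actions on transient states to actions in $\Gamma_c$ leaves $x(\pi)=\xi$ unchanged and gives a threshold policy.

*Injectivity.* Let $x(\tau)=x(\tau')$, and choose a staircase $\Gamma_c$ containing the support of $\tau$. Since $\sigma=F\circ x$, the policy $\tau'$ also maximizes $\sigma_c$. It is therefore supported on $\Gamma_c$.

Let $y_{i,k}$ be the state where the path for event $i$ steps from action $k$ to $k-1$. Let $\dot Q_e$ be the $Q$-function of $\tau$ when the reward consists of the prices $e$ alone. Define a linear map on $\mathbb R^d$ by
$$(\Lambda e)_{i,k}=\dot Q_e(y_{i,k},k)-\dot Q_e(y_{i,k},k-1).$$
If $\Lambda e=0$, then $G^\tau_{c+te}$ vanishes on $\Gamma_c$ for every $t\in\mathbb R$. A policy $\tau^\circ$ with support $\Gamma_c$ then has the same relative value function as $\tau$ at these prices. Its only adjacent pairs are those of $\Gamma_c$, so Lemma 2 gives $c+te\in\mathcal P(\tau^\circ)$ for all $t$. By (3), $e=0$. Thus $\Lambda$ is invertible.

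Applying (1) to the prices alone gives, for every $e$,
$$0=e\cdot(x(\tau')-x(\tau))=\sum_{i,k}\nu^{\tau'}(y_{i,k})\,\big(\tau'_k(i)-\tau_k(i)\big)\,(\Lambda e)_{i,k}.$$
Each $y_{i,k}$ is a boundary state of $\tau'$ and so has positive probability. Hence $\tau'=\tau$.

The map $x$ is thus a continuous bijection on a compact set, which proves part 1 for threshold-inducing rewards. Now $x$ does not depend on $r$, while $\sigma$ and $F$ are continuous in $r$. So part 1 passes to limits. Part 2 follows because a local maximum of a concave function on a convex set is global. ∎

## Appendix B: Proofs of Theorem 2 and Its Corollaries

*Proof of Theorem 2.* Fix $\tau$ and the weights $w_i$. Let $\ell_i(c)$ be the left side of (2) for reward $r_c$, and let $\mathcal Z$ be the convex set of prices for which (2) holds. We first show that $\emptyset\ne\mathcal Z\subset\mathcal P(\tau)$ when $r$ is threshold-inducing.

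For each $k\in\prod_iJ_i$, Lemma 3 gives a price $c^k$ at which both actions are tied in every state $(k_i,i)$. Then $c^k\in\mathcal P(\tau)$, and:

- if $|J_i|=1$, then $\ell_i(c^k)=0$;
- if $J_i=\{s-1,s\}$, then $\ell_i(c^k)\le0$ for $k_i=s-1$, and $\ell_i(c^k)\ge0$ for $k_i=s$.

So for every $v\in\mathbb R^N$, some $k$ satisfies $v\cdot\ell(c^k)\le0$. By separation, $0$ lies in the convex hull of the $\ell(c^k)$. Hence some $\bar c\in\mathcal P(\tau)$ has $\ell(\bar c)=0$.

Join $\bar c$ to any point of $\mathcal Z$ by a segment. Consider a point of this segment that lies in $\mathcal P(\tau)$. If $J_i=\{s-1,s\}$, then at this price
$$A^\tau(s-1,i)\ge0\ge A^\tau(s,i).\tag{4}$$
The two terms are not both zero, since $\Gamma_c$ is ordered. So $A^\tau(s-1,i)>A^\tau(s,i)$ at nearby points of the segment. Together with $\ell_i=0$, this gives (4) at those points. If $|J_i|=1$, condition (2) itself gives the adjacent inequalities. By Lemma 2, the part of the segment in $\mathcal P(\tau)$ is relatively open. It is also closed, so $\mathcal Z\subset\mathcal P(\tau)$.

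By (3), the nonempty set $\mathcal Z$ contains no line. The linear part of $\ell$ is therefore invertible, and it does not depend on $r$.

Finally, let $\tau$ be critical for $r=\lim r^{(n)}$, with each $r^{(n)}$ threshold-inducing. By invertibility, there are prices $c_n\to0$ such that the left sides of (2) are the same for $r^{(n)}_{c_n}$ as for $r$. Then $\tau$ is greedy for every $r^{(n)}_{c_n}$, and hence for $r$. ∎

*Proof of Corollary 1.* Take stationary points $\theta^n$ with widths $\eta_n\to0$. The $i$-th partial derivative is a positive multiple of
$$\sum_s\psi'\!\big((\theta^n_i-s-\tfrac12)/\eta_n\big)\,\nu(s,i)A(s,i),$$
where $\nu$ and $A$ belong to $\pi_{\theta^n}$. Pass to a subsequence along which $\theta^n\to\theta$, the policies converge, and the normalized weights $\psi'$ converge. The limit policy is a threshold policy $\tau$.

Since $e^{-|z|}/4\le\psi'(z)\le e^{-|z|}$, the limit weights are supported on levels with $s\le\theta_i\le s+1$. These levels belong to $J_i$. Moreover, $\theta_i\in\{0,W\}$ implies $\tau(i)=\theta_i$. Both $\nu$ and $A$ are continuous in the policy, and $\nu^\tau>0$ at boundary states. The stationarity conditions therefore give (2) in the limit. By Theorem 2, every such limit is optimal, so $\sigma(\pi_{\theta^n})\to\sigma^*$. ∎

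*Proof of Corollary 2.* The homeomorphism $x$ is increasing, because $x(0)=0$. Lemma 3 gives a price at which the actions tie at level $s$. At that price $\sigma_c$ is constant on $[s,s+1]$. So the price equals $c_s$, and $F$ has slope $-c_s$ on $[x(s),x(s+1)]$.

These prices are distinct, since an ordered set cannot have ties at two levels. By concavity they increase. For $c>c_s$, the function $\sigma_c$ strictly increases on $[0,s+1]$. For $c<c_s$, it strictly decreases on $[s,W]$. Since greedy policies are optimal threshold policies, the claim follows. ∎

## Appendix C: Proof of Theorem 3

The state $y^*$ is reached within $|\mathcal Y|$ steps with probability bounded below, uniformly over initial states and policies. So cycle lengths have uniformly bounded moments. The quantities $\sigma$, $\nu$, $A$ and the mean cycle length $L\ge1$ are smooth functions of the policy. Write $\mathbb E_n$ for expectation given the history before cycle $n$, and $C$ for constants. We have $\mathbb E_n\|Z_n\|^2\le C\epsilon_n^{-2}$.

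*Faster timescale.* Put $e_n=\rho_n-\sigma(q_n)$. The sum in Step 3 has conditional mean $-L^{q_n}e_n$, so
$$\mathbb E_n(\rho_{n+1}-\sigma(q_n))^2\le(1-2\alpha_n)e_n^2+C\alpha_n^2.$$
Also,
$$\mathbb E_n(\sigma(q_{n+1})-\sigma(q_n))^2\le C\big(b_n^2\epsilon_n^{-2}+(\epsilon_n-\epsilon_{n+1})^2\big)\le Cn^{-1.8}.$$
Using $(v+v')^2\le(1+\alpha_n)v^2+(1+\alpha_n^{-1})v'^2$, we obtain
$$\mathbb E_ne_{n+1}^2\le(1-\alpha_n)e_n^2+Cn^{-1.2}.$$
By supermartingale convergence, $e_n^2$ converges and $\sum_n\alpha_ne_n^2<\infty$ a.s. Hence $e_n\to0$ a.s.

*Slower timescale.* Normalize $V(y^*)=0$. The expected sum of $r-\sigma$ from $(y,a)$ to the end of a cycle is then $Q(y,a)$. The factor $(a-q)/(q(1-q))$ extracts the difference between the two actions. Therefore
$$\mathbb E_nZ_n=H(u_n)+O(\epsilon_n+|e_n|),\qquad H_i(u)=L\sum_sw_u(s,i)\,\nu(s,i)A(s,i),$$
where $L,\nu,A$ belong to $\pi_u$. The field $H$ is Lipschitz. The martingale $\sum_nb_n(Z_n-\mathbb E_nZ_n)$ converges a.s., because $\sum_nb_n^2\epsilon_n^{-2}<\infty$.

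We use the standard tracking theorem [16, Ch. 5]. Consider a recursion projected onto a box, with Lipschitz mean field $H$, steps $b_n\to0$ satisfying $\sum b_n=\infty$, vanishing bias, and a convergent weighted noise series. Interpolate it on the clock $\sum b_n$. Then, for each fixed $T$, its uniform distance on $[t,t+T]$ from the solution of the projected equation $\dot u=H(u)$ started at the same point tends to zero as $t\to\infty$.

*The limiting equation.* Along a solution, $\pi_u(1|s,i)$ has derivative $L\nu(s,i)A(s,i)$ while $u_i\in(2s,2s+1)$. Its derivative is zero at almost all other times. By (1),
$$\frac{d}{dt}\sigma(\pi_u)=\frac1L\sum_{s,i}\Big(\frac{d}{dt}\pi_u(1|s,i)\Big)^2\ge0\quad\text{for almost all }t.$$
So $\sigma$ is constant on the limit set of any solution.

Start a solution in this limit set. By the last display, its policy is constant. Each $u_i$ then obeys an autonomous scalar equation on a compact interval, and so converges to a rest point. At the limit, (2) holds with weights proportional to $w_u(s,i)\nu(s,i)$. By Theorem 2, the policy is optimal.

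Thus $\sigma$ increases to $\sigma^*$ along every solution. By Dini's theorem, this convergence is uniform in the starting point. Given $\varepsilon>0$, choose $T$ such that every solution is $\varepsilon$-optimal at time $T$. Tracking then gives $\liminf_n\sigma(\pi_{u_n})\ge\sigma^*-\varepsilon$ a.s. ∎

## Appendix D: Proof of Theorem 4

The first inequality follows from (1). For the second, write $V,Q,\delta$ for the quantities of $\pi$. Among nondecreasing functions $B\ge0$ for which $V+B$ is nondecreasing, choose one minimizing $m=\max B$. Put $\bar B(y,a)=\sum_{y'}p(y'|y,a)B(y')$.

A nondecreasing function is a constant plus a nonnegative combination of indicators of upward closed sets, with coefficients summing to its range. Hence $\bar B$ and $Q+\bar B$ have property (M). The function
$$E(y,a)=\bar B(y,a)-\bar B(\bot,a)$$
takes values in $[0,\beta m]$ and is nondecreasing in both arguments. Also, $\tilde Q=Q+E$ has property (M).

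We claim that
$$\tilde Q(y,\pi(y))-\tilde Q(y,a)\ge-(\pi(y)-a)\,\delta\qquad\text{for }a\le\pi(y).\tag{5}$$
Use upward induction on $y$. Let $b$ be the maximum of $a$ and all $\pi(z)$ with $z<y$. The pair $(y,b)$ is admissible and $E$ is nondecreasing in the action, so (5) holds with $b$ in place of $a$. If $b>a$, then $b=\pi(z)$ for some $z<y$, and
$$\tilde Q(y,b)-\tilde Q(y,a)\ge\tilde Q(z,b)-\tilde Q(z,a)\ge-(b-a)\delta.$$
Adding the two inequalities proves (5).

For $z<y$, (5) and property (M) give
$$\tilde Q(y,\pi(y))+\delta\pi(y)\ge\tilde Q(y,\pi(z))+\delta\pi(z)\ge\tilde Q(z,\pi(z))+\delta\pi(z).$$
So $E(y,\pi(y))+\delta\pi(y)$ is another candidate for $B$. By minimality, $m\le\beta m+K\delta$, and hence $m\le K\delta/(1-\beta)$. For $a\le\pi(y)$, (5) now yields
$$G^\pi(y,a)\le K\delta+\beta m\le\frac{K\delta}{1-\beta}.$$

For $a\ge\pi(y)$, use $\hat E(y,a)=\bar B(y,a)-\bar B(\top,a)$. This function lies in $[-\beta m,0]$ and is nonincreasing in $a$, and $\hat Q=Q+\hat E$ has property (M). Repeat the induction downward, taking $b$ to be the minimum of $a$ and all $\pi(z)$ with $z>y$. This gives $\hat Q(y,a)-\hat Q(y,\pi(y))\le(a-\pi(y))\delta$. Again $G^\pi(y,a)\le K\delta+\beta m$. ∎

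## Appendix E: Proof of Theorem 5

Let $m\ge0$ be the maximum of
$$V(y)+V(y')-V(y\wedge y')-V(y\vee y')$$
over pairs with $\|y-y'\|_\infty\le1$. With $U_j(y)=R_jy_j+\gamma V(y)$, we have
$$V(y)=-h(y)+\sum_jp_j\big[U_j(f_j(y))-R_jy_j\big].\tag{6}$$
Fix such a pair and an event $j$. Write $f=f_j$, $\underline y=y\wedge y'$ and $\bar y=y\vee y'$. Since $f$ preserves order and commutes with translation by $\mathbf 1$, we have $\|f(y)-f(y')\|_\infty\le1$. We claim that
$$U_j(f(\bar y))\ge U_j(f(y)\vee f(y')),\qquad U_j(f(\underline y))\ge U_j(f(y)\wedge f(y')).\tag{7}$$

Suppose the two arguments in the first inequality differ. They are then $\bar y+e_j$ and $\bar y$. Say $y_j=\bar y_j$, so that $y\notin S_j$. The point $\bar y+e_j-\mathbf 1$ lies below $y$ and has the same $j$-th coordinate. By monotonicity, $\bar y+e_j\notin S_j$. Condition (a) applies at $\bar y$.

Suppose the two arguments in the second inequality differ. They are then $\underline y$ and $\underline y+e_j$. Say $y'_j=\underline y_j$, so that $y'\in S_j$. The point $\underline y-e_j+\mathbf 1$ lies above $y'$ and has the same $j$-th coordinate. So $\underline y-e_j$ belongs to $S_j$ if it belongs to $\mathcal L$. Condition (b) applies at $\underline y$. This proves (7).

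Combining (6), (7) and submodularity of $h$ gives $m\le\gamma m$. Hence $m=0$. Applying this to the pair $y$ and $y+2e_j-\mathbf 1$ gives $V(y)+V(y+2e_j)\le2V(y+e_j)$. So $A_j$ is nonincreasing in direction $e_j$.

Each line in this direction meets $\mathcal L$ in a finite interval, since $y\vee(y+te_j-\mathbf 1)=y+(t-1)e_j$ for $t\ge1$. Comparing $y+e_j-\mathbf 1$ with $y$ shows that $S_j$ is an initial segment of this interval. Conditions (a) and (b) therefore imply that $A_j\ge0$ on $S_j$, and $A_j\le0$ wherever a feasible event is refused. Thus $V$ solves the dynamic programming equation. ∎

## Appendix F: Proof of Proposition 1

The empty queue is reachable from every state and has a self-loop. From it, class-$i$ arrivals reach every level $s\le\tau(i)$. So every policy has a single aperiodic recurrent class, and boundary states are recurrent.

*Assumption 2.* We use the standard propagation argument [4]. Let $\bar V(s)$ be the value at level $s$ averaged over the event, and put $D(s)=\bar V(s)-\bar V(s+1)$. If $D$ is nonnegative and nondecreasing, a step of value iteration replaces it by
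$$h(s+1)-h(s)+\sum_i\lambda_i\operatorname{median}\{D(s),R_i,D(s+1)\}+\mu_sD(s-1)+(\mu_W-\mu_{s+1})D(s),\tag{8}$$
with $D(-1)=0$ and $D(W)=+\infty$. The medians are nonnegative and nondecreasing for all real $R_i$. The sum of the last two terms is nonnegative, with increment
$$\mu_s\big(D(s)-D(s-1)\big)+(\mu_W-\mu_{s+2})\big(D(s+1)-D(s)\big)+(2\mu_{s+1}-\mu_s-\mu_{s+2})D(s)\ge0.$$
Relative value iteration converges here [2, Sec. 8.5], so the optimal $D$ is nonnegative and nondecreasing. If $h$ is strictly convex, (8) makes $D$ strictly increasing. Prices only change the $R_i$, and the advantage of admission is $R_i-D(s)$. So the reward is then threshold-inducing. A general $h$ is the limit of $h(s)+\varepsilon s^2$.

*Interior frequencies.* Suppose an interior $\tau$ maximizes $e\cdot x$ for some $e\ne0$. All entries of $x(\tau)$ are positive and $0\in\mathcal X$, so $e_j:=\max_ie_i>0$. Consider the queue with $h=0$ and $R=e$, for which $\tau$ is optimal.

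The dynamic programming equation at level $W$ reads $\sigma^*=\mu_WD(W-1)$. The total admission rate is less than $\mu_W$, so $\sigma^*<e_j\mu_W$. Hence $D(s)<e_j$ for all $s<W$, and no greedy policy blocks class $j$ at a decision state. But $\tau$ blocks it with positive probability at the recurrent state $(\lfloor\tau(j)\rfloor,j)$, contradicting Lemma 1. Thus $x(\tau)$ is interior to $\mathcal X$.

*Ordered thresholds.* At a local maximum on the ordered set, consider a maximal block of classes with a common threshold $t$. Their advantages have the form $R_i-D^\tau(s)$.

If $t<W$, the first class of the block can raise its threshold. Its advantage at level $\lfloor t\rfloor$ is therefore nonpositive, and so are those of the other classes in the block. If $t>0$, the last class can lower its threshold, so all advantages in the block at level $\lceil t\rceil-1$ are nonnegative. Hence $\tau$ is critical, and Theorem 2 applies. ∎
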